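# The Price of Small Interventions and the Value of an Adaptive Adversary in Causal Falsification

Claude

*Autonomous unpublished manuscript*

## Abstract

In Adversarial Causal Intervention Falsification (ACIF), an experimentalist chooses interventions to expose a structural generator. We determine how many samples the best experimentalist needs when each experiment may target at most $k$ variables. The generator and the true system have $d$ variables, $K\le d$ values per variable, in-degree at most $\Delta$, and no hidden confounding. Their graphs are unrelated. Put $D=dK$. For fixed $\Delta$ and every $\Delta\le k\le d$, detecting a worst-intervention total variation error $\varepsilon$ takes

$$
\Theta\!\Big(\frac{\sqrt D}{\varepsilon^2}\Big(\frac Dk\Big)^{\Delta}\log\frac Dk\Big)\ \text{ samples adaptively, and }\ \Theta\!\Big(\frac{\sqrt D}{\varepsilon^2}\Big(\frac Dk\Big)^{\Delta}\log^{3/2}\frac Dk\Big)\ \text{ with a fixed design.}
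$$

For $k<\Delta$ it is impossible. In the minimax sense, adaptive selection is therefore worth a factor $\Theta(\sqrt{\log(D/k)})$, and random interventions attain both rates. For binary mechanisms bounded away from zero, we find a different rate, up to logarithms, with a transition at $k=d^{1-1/(2\Delta)}$.

**Keywords:** structural causal models; model falsification; intervention design; adaptivity; minimax lower bounds.

## 1. Introduction

A generator with the correct observational law may still predict interventions badly. Eslami (2026) proposes to score it by its largest post-intervention discrepancy, and to let an adversary choose the experiments subject to cost. The finite-sample theory in that paper collects a batch under every admissible intervention. If up to $k$ variables may be targeted, this means at least $(D/k)^k$ batches. The sequential theory, and a small comparison with random selection, suggest that good selection can save much of this effort.

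We ask how much any selection rule can save. We study the most basic task in the framework: deciding whether one given generator is correct or has ACIF value at least $\varepsilon$. Estimating that value with error below $\varepsilon/2$, or learning a generator whose value is below $\varepsilon/2$, would solve this task. Our lower bounds apply to those tasks as well.

The answer depends on how an error is spread over interventions. It may appear in full under a few interventions, or faintly under many. We show that a design must pay separately for each scale between these extremes, even if it adapts after every sample.

**Contributions.**

1. We prove a lower bound against every adaptive selection rule and every critic. The false systems in the proof have exactly the generator's observational law.
2. We prove a lower bound for fixed designs that is larger by a factor $\sqrt{\log(D/k)}$.
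3. We match both bounds, up to constants depending only on $\Delta$, jointly in $d,K,k,\varepsilon$. No faithfulness, positivity, or common causal order is assumed.
4. Under uniform positivity, we show that interventions on fewer than $d^{1-1/(2\Delta)}$ variables are no better than single-variable ones, up to logarithmic factors.

## 2. Background and related work

### 2.1 Testing causal models

The closest work is by Acharya, Bhattacharyya, Daskalakis and Kandasamy (2018), who study testing in worst-intervention total variation. They obtain $\widetilde O(d/\varepsilon^2)$ samples when the two models share a graph and interventions have unrestricted size. Their lower bound counts distinct interventions rather than samples. They allow bounded confounding, which we do not. Observational testing of Bayesian networks was developed by Canonne et al. (2017) and Daskalakis and Pan (2017). The known $\Omega(\sqrt d/\varepsilon^2)$ bound for product distributions also applies here, but it depends on neither intervention size nor adaptivity.

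### 2.2 Small interventions and adaptive design

Shanmugam et al. (2015) and Choo and Shiragur (2023) study intervention size and adaptivity for orienting a graph from exact answers. Khanzadeh et al. (2026) certify agreement under cost-bounded interventions, with answers that are exact or have bounded error. These works count experiments or their cost. To our knowledge, the optimal trade-off between intervention size and samples, and the adaptivity gap for that problem, were not known.

### 2.3 Sources of the techniques

Hiding a mechanism behind a conjunction is a classical device for Boolean networks (Akutsu et al., 2003). Our hard family combines it with the paired perturbation of Paninski (2008). The fixed-design bound uses a truncated second moment (see Ingster and Suslina, 2003).

For the upper bounds, we follow Canonne et al. (2021) in combining random restrictions with a test of a mean vector. We allocate samples by Levin's work-investment strategy (see Goldreich, 2014) and retest by a random walk, as in the search for a biased coin (Chandrasekaran and Karp, 2014).

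## 3. Problem formulation

### 3.1 Generators and interventions

The variables $X_1,\dots,X_d$ take values in $\{0,\dots,K-1\}$, and $D=dK$. The known generator $M$ has parent sets $A_j$ and conditional tables $f_j(y\mid x)$, which depend only on $x_{A_j}$. The unknown system $M_\star$ has parent sets $B_j$ and tables $f_j^\star$. Each graph is acyclic with in-degree at most $\Delta$. Their union may contain cycles.

A hard intervention $q=(S,a)$ gives the law

$$P_M^q(x)=\mathbf 1\{x_S=a\}\prod_{j\notin S}f_j(x_j\mid x).$$

The ACIF value, with the total variation critic and no cost penalty, is

$$V=\max_q \mathrm{TV}(P^q_{M_\star},P^q_M),$$

where $q$ ranges over all hard interventions. Experiments are restricted to $\mathcal Q_k=\{(S,a):|S|\le k\}$. Remark 11 treats the case in which $V$ is restricted too.

### 3.2 Prospective and fixed designs

A *falsifier* with budget $T$ draws at most $T$ samples from $M_\star$, each under an intervention in $\mathcal Q_k$. It must accept with probability at least $2/3$ if $M_\star=M$, and reject with probability at least $2/3$ if $V\ge\varepsilon$.

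A *prospective* falsifier chooses each intervention after seeing all earlier outcomes. A *fixed-design* falsifier chooses the whole list beforehand, possibly at random and with knowledge of $M$. Let $T_{\rm pro}$ and $T_{\rm fix}$ be the smallest budgets that suffice for every $M$.

Throughout, $\Delta\ge1$ is fixed, $d$ is sufficiently large in terms of $\Delta$, and $0<\varepsilon\le1/8$. The constants $c,C$, and those hidden in $\asymp$, depend only on $\Delta$. Put

$$\Phi=\frac{\sqrt D}{\varepsilon^2}\Big(\frac Dk\Big)^\Delta .$$

**Theorem 1 (Optimal falsification budgets).** *For $2\le K\le d$ and $\Delta\le k\le d$,*

$$T_{\rm pro}\asymp\Phi\log(D/k),\qquad T_{\rm fix}\asymp\Phi\log^{3/2}(D/k).$$

*For $k<\Delta$, no finite budget suffices.*

Sections 4–6 prove the upper bounds. Section 7 proves the lower bounds and can be read independently.

## 4. Population theory

### 4.1 Reduction to table entries

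Define

$$h_{jy}=\max_x\Big(\sqrt{f_j(y\mid x)}-\sqrt{f^\star_j(y\mid x)}\Big)^2 .$$

**Lemma 2 (Local discrepancies).** $V^2\le9\sum_{j,y}h_{jy}$.

*Proof.* Write $H(P,Q)^2=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, so that $\mathrm{TV}\le H$. First consider two models with a common causal order, and let $\eta_j$ be the largest value of $H^2$ between their $j$th tables. Under any intervention, summing out the variables in reverse order gives $\sum\sqrt{PQ}\ge\prod_j(1-\eta_j/2)$. Hence $H^2\le\sum_j\eta_j$. This is the usual Hellinger subadditivity.

Now define $f_j^\circ$ from $f_j$ by setting the arguments in $A_j\setminus B_j$ to $0$. The resulting model has parents $A_j\cap B_j$, so it shares an order with each of $M$ and $M_\star$. The square root of $f_j^\circ(y\mid x)$ is within $\sqrt{h_{jy}}$ of that of $f_j^\star(y\mid x)$, and hence within $2\sqrt{h_{jy}}$ of that of $f_j(y\mid x)$. Apply subadditivity twice and then the triangle inequality. ∎

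### 4.2 Exposure by small interventions

Fix $(j,y)$ and an intervention $q=(S,a)$ with $j\notin S$. Put $g(x)=f^\star_j(y\mid x)-f_j(y\mid x)$. The generator's mean residual is

$$r_{jy}=\mathbb E^q_{M_\star}\big[\mathbf 1\{X_j=y\}-f_j(y\mid X)\big]=\mathbb E^q_{M_\star}\,g(X).$$

Let $\Gamma=4^{\Delta+1}$. We say that $q$ *exposes* $(j,y)$ if $j\notin S$, $h_{jy}>0$, and for every $x$ with $x_S=a$,

$$h_{jy}\le\Gamma|r_{jy}|,\qquad |g(x)|\le\Gamma|r_{jy}|,\qquad h_{jy}\max\{f_j(y\mid x),f_j^\star(y\mid x)\}\le\Gamma^2r_{jy}^2. \tag{1}$$

Fixing both parent sets could take $2\Delta$ targets. The next lemma shows that one of them suffices, which gives the exponent $\Delta$.

**Lemma 3 (One parent set suffices).** *Let $h_{jy}>0$ and $F_j=A_j\cup B_j\cup\{j\}$. Every intervention on variables outside $F_j$ can be extended, by an assignment to $A_j$ or to $B_j$, to one that exposes $(j,y)$.*

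*Proof.* Drop the indices $j,y$. Let $\bar x$ attain the maximum defining $h$. Consider the slice of all $x$ that agree with $\bar x$ on $A\cap B$. On this slice, $f$ depends only on $A'=A\setminus B$, and $f^\star$ only on $B'=B\setminus A$. Let $\bar g$ be the maximum of $|g|$ on the slice.

Put $\alpha=\sqrt{f(\bar x)}+\sqrt{f^\star(\bar x)}$. Then $\alpha\ge\sqrt h$ and $\bar g\ge\alpha\sqrt h$. Since $A'$ and $B'$ are disjoint, every value of $\sqrt f$ on the slice is within $\sqrt h$ of every value of $\sqrt{f^\star}$ there. All these values are therefore at most $2\alpha$. So $h\le\bar g$ and $h\max\{f,f^\star\}\le4\bar g^2$ on the slice. It remains to find an extension with $\bar g\le\Gamma|r|/2$.

Consider the extensions that fix $A\cap B$ as in $\bar x$ and also fix either all of $A'$ or all of $B'$. Let $\eta$ be the largest $|r|$ among them. For $i\in A'\cup B'$, let $\mathrm{Inf}_i$ be the largest change in $g$ on the slice caused by changing $x_i$ alone.

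If $i\in A'$, choose two assignments to $A'$ that differ only at $i$ and attain $\mathrm{Inf}_i$. Run $M_\star$ under both with the same exogenous noise. Apart from $X_i$, only variables later than $i$ in the true causal order can differ. Comparing the two mean residuals gives

$$\mathrm{Inf}_i\le2\eta+\sum_{i'\in A'\cup B'\text{ later than }i}\mathrm{Inf}_{i'} .$$

The same inequality holds for $i\in B'$, by assigning $B'$ instead. Backward induction over at most $2\Delta$ indices yields $\sum_i\mathrm{Inf}_i\le2\eta(4^\Delta-1)$. This sum bounds the oscillation of $g$ on the slice, and some average of $g$ there has modulus at most $\eta$. Thus $\bar g\le2\cdot4^\Delta\eta=\Gamma\eta/2$. ∎

Let $\nu$ be the following law on $\mathcal Q_k$. Target each variable independently with probability $k/(2\Delta d)$ and give it a uniform value. If there are more than $k$ targets, use the null intervention instead.

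**Corollary 4 (Random exposure).** *If $k\ge\Delta$ and $h_{jy}>0$, then $q\sim\nu$ exposes $(j,y)$ with probability at least*

$$p=\Gamma^{-1}\Big(\frac{k}{2\Delta D}\Big)^\Delta .$$

*Proof.* Since $k-\Delta+1\ge k/\Delta$, Markov's inequality shows that with probability at least $1/2$ there are at most $k-\Delta$ targets outside $F_j$. Given that part of $q$, the extension in Lemma 3 is drawn with probability at least $(k/(2\Delta D))^\Delta2^{-2\Delta-1}$. ∎

## 5. Finite-sample theory

We now test a single intervention. The tester does not know which entries are exposed, and the other residuals may be strongly dependent.

**Proposition 5 (Batch test).** *Let $q$ be an intervention, $0<\Lambda\le1$, and $1\le t\le2\Delta\log D$. There is a test using at most $C\sqrt{Dt}/\Lambda$ samples under $q$ that fires*

- *with probability at most $e^{-t}$ if $M_\star=M$;*
- *with probability at least $3/4$ if the entries exposed by $q$ satisfy $\sum h_{jy}\ge\Lambda$.*

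We use the inequality of Bousquet (2002) in the following form. Let $Y_1,\dots,Y_m$ be i.i.d. centered vectors with $\|Y_s\|\le\rho$ and covariance at most the identity, and let $Z=\|\sum_sY_s\|$. With probability at least $1-e^{-t}$,

$$Z\le\mathbb EZ+\sqrt{2t(m+2\rho\,\mathbb EZ)}+\rho t/3. \tag{2}$$

*Proof.* It suffices to build, for $1\le t\le3\Delta\log D$, a test with false-alarm probability at most $5e^{-t}$ and power at least $10^{-4}$. We then run $2\cdot10^4$ copies with parameter $t+12$ and fire if any copy fires. Write $\mathbb E_0$ and $\mathbb E_\star$ for expectations under $P_M^q$ and $P^q_{M_\star}$.

*Step 1: the statistic.* Put

$$\kappa=\frac1{200\Gamma^2},\qquad\tau=\frac\Lambda D,\qquad R=\frac{D}{\kappa\Lambda},\qquad m=\Big\lceil\frac{9\sqrt{Dt}}{\kappa\Lambda}\Big\rceil .$$

For $j\notin S$, let $v_{jy}=\max_{x:\,x_S=a}f_j(y\mid x)$ and

$$\phi_{jy}(x)=\frac{\mathbf 1\{x_j=y\}-f_j(y\mid x)}{\sqrt{v_{jy}+\tau}} .$$

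Let $O$ be the event $\|\phi\|^2>R$, and let $\psi=\phi\mathbf 1_{O^c}-\mathbb E_0[\phi\mathbf 1_{O^c}]$. Draw two groups of $m$ samples, and let $W,W'$ be the sums of $\psi$ over the two groups. Put $U=\langle W,W'\rangle$. Fire if more than $4\kappa\Lambda m$ samples of the first group lie in $O$, or if $|U|\ge\kappa m^2\Lambda$.

*Step 2: false alarms.* For a vector $w$, let $b(w)=\max_{j,y}|w_{jy}|/\sqrt{v_{jy}+\tau}$. Under $M$, the quantity $\langle w,\phi\rangle$ is a sum over $j$ of martingale differences in the causal order. They are bounded by $2b(w)$, and the $j$th has conditional variance at most $\sum_yw_{jy}^2$. Hence

$$\mathbb E_0\langle w,\phi\rangle^2\le\|w\|^2,\qquad \mathbb E_0e^{z\langle w,\phi\rangle}\le e^{z^2\|w\|^2}\quad\text{if }2|z|b(w)\le1. \tag{3}$$

In particular, $\mathbb E_0\|\phi\|^2\le D$ and $\mathbb P_0(O)\le\kappa\Lambda$. By the Chernoff bound, the count rule fires with probability at most $e^{-\kappa\Lambda m}\le e^{-t}$.

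By (3), $\psi$ has covariance at most the identity. Apply (2) with $\rho=2\sqrt R$ and $\mathbb EZ\le\sqrt{mD}$. We have $t=O(\log D)$ and $R/(mD)\le D^{-1/2}$. So $\|W'\|^2\le4mD$ except with probability $e^{-t}$.

Let $n_{jy}$ count the samples of the second group with $X_j=y$. It is binomial with mean at most $mv_{jy}$, and

$$b(W')\le3m+\max_{j,y}\frac{n_{jy}}{v_{jy}+\tau}.$$

For large $d$, $em\tau\le D^{-1/3}$. The Chernoff bound gives

$$\mathbb P_0\big(n_{jy}\ge(9\Delta+3)(1+v_{jy}/\tau)\big)\le(em\tau)^{9\Delta+3}\le D^{-3\Delta-1}.$$

So $b(W')\le(9\Delta+4)/\tau$ except with probability $e^{-t}$.

Condition on a value $W'=w$ satisfying both bounds. Take $z=\sqrt{t/D}/m$, for which $2zb(w)\le1$. Put $\zeta=\pm z\langle w,\phi\rangle$ and $\tilde\zeta=\zeta\mathbf 1_{O^c}$. The function $e^u-1-u$ is nonnegative and vanishes at $0$, so

$$\log\mathbb E_0e^{\pm z\langle w,\psi\rangle}\le\mathbb E_0[e^{\tilde\zeta}-1-\tilde\zeta]\le\mathbb E_0[e^\zeta-1-\zeta]\le e^{4t/m}-1\le 8t/m .$$

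Thus $|U|\ge\kappa m^2\Lambda$ has conditional probability at most $2\exp(8t-z\kappa m^2\Lambda)\le2e^{-t}$. The false-alarm probabilities total at most $5e^{-t}$.

*Step 3: the mean under the alternative.* If $\mathbb P_\star(O)>8\kappa\Lambda$, the count rule fires with probability at least $1/2$. Assume otherwise. Choose $0\le\lambda_{jy}\le h_{jy}$ on the exposed entries, with sum $\Lambda$. Put $\theta_{jy}=\lambda_{jy}\sqrt{v_{jy}+\tau}/r_{jy}$ on those entries and $\theta_{jy}=0$ elsewhere. Then $\mathbb E_\star\langle\theta,\phi\rangle=\Lambda$, and (1) gives

$$\|\theta\|^2\le\Gamma^2\Lambda+\Gamma^2D\tau=2\Gamma^2\Lambda.$$

Decompose

$$\langle\theta,\phi\rangle=\sum\frac{\lambda_{jy}}{r_{jy}}\big(\mathbf 1\{X_j=y\}-f^\star_j(y\mid X)\big)+\sum\frac{\lambda_{jy}}{r_{jy}}\big(f_j^\star(y\mid X)-f_j(y\mid X)\big).$$

The first sum is a martingale in the *true* order, with second moment at most $\Gamma^2\Lambda$ by (1). The second has modulus at most $\Gamma\Lambda$. Hence $\mathbb E_\star\langle\theta,\phi\rangle^2\le4\Gamma^2\Lambda$.

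Let $\mu=\mathbb E_\star\psi$. Since $\mathbb E_0\phi=0$, Cauchy–Schwarz on the event $O$, under both laws, gives

$$\langle\theta,\mu\rangle\ge\Lambda-\sqrt{4\Gamma^2\Lambda\cdot8\kappa\Lambda}-\sqrt{2\Gamma^2\Lambda\cdot\kappa\Lambda}=\Lambda/2 .$$

Therefore $\mathbb E_\star U=m^2\|\mu\|^2\ge25\kappa m^2\Lambda\ge R$.

*Step 4: anti-concentration.* All expectations are now under $M_\star$. Put $Y=\psi-\mu$, $Q=\mathbb EWW^\top$, and $\sigma^2=\mathbb EU^2=\operatorname{tr}Q^2$. Then $\|Y\|^2\le4R\le4\sigma$ and $m\,\mathbb EYY^\top\preceq Q$. For an independent copy $Y'$, it follows that

$$m\,\mathbb E(Y^\top QY)^2\le4\sigma^4,\qquad m^2\,\mathbb E\langle Y,Y'\rangle^4\le16\sigma^4 .$$

For any positive semidefinite $B$, expanding the fourth moment of a sum of independent vectors gives

$$\mathbb E(W^\top BW)^2\le24(\mathbb EW^\top BW)^2+8m\,\mathbb E(Y^\top BY)^2 .$$

Apply this to $W$ with $B=W'W'^\top$, and then to $W'$ with $B=Q$ and with $B=YY^\top$. We obtain

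$$\mathbb EU^4\le24\,\mathbb E(W'^\top QW')^2+8m\,\mathbb E\langle Y,W'\rangle^4\le(24\cdot56+8\cdot224)\sigma^4=3136\,\sigma^4 .$$

By the Paley–Zygmund inequality, $|U|\ge\sigma/2\ge\kappa m^2\Lambda$ with probability at least $9/(16\cdot3136)>10^{-4}$. ∎

## 6. Fixed and sequential intervention selection

**Lemma 6 (Work investment).** *Let $s(q)\in[0,\Lambda_0]$ be a function of a random object $q$, with $\mathbb Es(q)\ge p\Lambda_0$. Put $I=\lceil\log_2(2/p)\rceil$. For $i=1,\dots,I$, put $\Lambda_i=2^{-i}\Lambda_0$ and draw $n_i=\lceil8\cdot2^{-i}/p\rceil$ independent objects at level $i$. Then*

$$\sum_in_i\le\frac{12}p,\qquad\sum_i\frac{n_i}{\Lambda_i}\le\frac{12I}{p\Lambda_0}.$$

*If each level-$i$ object with $s(q)\ge\Lambda_i$ succeeds independently with probability at least $1/2$, then some object succeeds with probability at least $1-e^{-2}$.*

*Proof.* The two bounds follow from $n_i\le12\cdot2^{-i}/p$. Pointwise, $s\le\Lambda_I+\sum_i\Lambda_i\mathbf 1\{s\ge\Lambda_i\}$. Taking expectations gives $\sum_i2^{-i}\,\mathbb P(s\ge\Lambda_i)\ge p/2$. Hence $\sum_in_i\mathbb P(s\ge\Lambda_i)\ge4$, and all objects fail with probability at most $e^{-2}$. ∎

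**Theorem 7 (Upper bounds).** *For $\Delta\le k\le d$, we have $T_{\rm fix}\le C\Phi\log^{3/2}(D/k)$ and $T_{\rm pro}\le C\Phi\log(D/k)$.*

*Proof.* Draw the list of Lemma 6 from $\nu$, with $\Lambda_0=\varepsilon^2/9$ and $p$ as in Corollary 4. If $V\ge\varepsilon$, Lemma 2 provides weights $0\le\lambda_{jy}\le h_{jy}$ with sum $\Lambda_0$. Let $s(q)$ be the total weight exposed by $q$. Then $\mathbb Es(q)\ge p\Lambda_0$. Note that $I\asymp\log(D/k)$.

*Fixed design.* Run one batch test on each level-$i$ intervention, with $\Lambda=\Lambda_i$ and $t=\log(36/p)$. Reject if any test fires. The false-alarm probability is at most $1/3$, and Lemma 6 gives the power. The cost is at most $C\sqrt{Dt}\,I/(p\Lambda_0)$.

*Prospective design.* Use $t=\log4$ instead. For each listed intervention in turn, start a counter at $1$ and run fresh batch tests. Add $1$ when a test fires and subtract $1$ otherwise. Move to the next intervention when the counter reaches $0$.

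Let $T_0\le C\sqrt D\,I/(p\Lambda_0)$ be the cost of one batch per listed intervention. Accept if the list is finished within $6T_0$ samples, and otherwise stop and reject.

If $M_\star=M$, each counter has drift at most $-1/2$ and uses at most two batches in expectation. By Markov's inequality, the rejection probability is at most $1/3$. If $s(q)\ge\Lambda_i$, the counter for $q$ steps up with probability at least $3/4$, so with probability at least $2/3$ it never reaches $0$. Lemma 6 again gives the power. ∎

The prospective design uses outcomes only to decide when to abandon an intervention. We show next that no other use of them improves the rate.

## 7. Lower bounds

### 7.1 An observationally equivalent family

Take $n=\lfloor d/2\rfloor$ *outputs* and $\Delta$ blocks of $b=\lfloor d/(2\Delta)\rfloor$ *switches*. Put $K'=\lfloor K/2\rfloor$, and identify $2K'$ of the symbols with pairs $(i,e)\in[K']\times\{\pm1\}$. In the generator $M$, the outputs are independent and uniform on these pairs. All other variables equal $0$.

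A *pattern* $z$ chooses one switch from each block and a nonzero value for each chosen switch. An intervention *activates* $z$ if it makes all $\Delta$ of these assignments. Since $b(K-1)\ge D/(8\Delta)$, an intervention in $\mathcal Q_k$ activates a uniform pattern with probability at most

$$\bar p=\min\{1,(8\Delta k/D)^\Delta\}.$$

Put

$$\delta=\frac{8\varepsilon}{\sqrt n},\qquad m_0=\sqrt{\frac{K'}{n\delta^4}}\asymp\frac{\sqrt D}{\varepsilon^2}.$$

The random alternative at *scale* $L$ is built as follows.

1. Draw independent uniform patterns $\mathbf z=(z_1,\dots,z_L)$.
2. Independently for each output $j$, draw a uniform label $l_j\in[L]$ and uniform signs $\sigma_j\in\{\pm1\}^{K'}$.
3. Give output $j$ the switches of $z_{l_j}$ as parents. When they show the values of that pattern, the output has law $(1+\delta\sigma_{ji}e)/(2K')$. Otherwise it is uniform on the pairs.

Every alternative has in-degree $\Delta$ and the same observational law as $M$.

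We use the scales $L=1,2,4,\dots,L_{\max}=2^{J-1}$, where $L_{\max}$ is the largest power of two not exceeding $\min\{n,1/\bar p\}^{1/4}$. Thus

$$J\le L_{\max},\qquad L_{\max}^4\,\bar p\le1,\qquad L_{\max}^4\le n. \tag{4}$$

Since $K\le d$, we have $J\ge c\log(D/k)$. Also $m_0/\bar p\ge c\Phi$.

Informally, scale $L$ forces the design to activate about a fraction $1/L$ of all patterns about $Lm_0$ times each. These $J$ requirements add up.

**The alternatives are far from $M$.** By (4), the patterns use disjoint switches with probability at least $1-\Delta L^2/b\ge0.99$. In that case one intervention activates them all. Under it, write $(i_j,e_j)$ for output $j$, put $\theta=n^{-1/2}$, and consider the critic $\sin(\theta\sum_j\sigma_{ji_j}e_j)$. Its mean is $0$ under $M$ and $\operatorname{Im}(\cos\theta+\mathrm i\delta\sin\theta)^n$ under the alternative.

This complex number has modulus at least $\cos^n\theta\ge1/2$. Its argument is $n\arctan(\delta\tan\theta)\in[2\pi\varepsilon,4\pi\varepsilon]\subseteq[0,\pi/2]$. The mean is therefore at least $2\varepsilon$, which gives $V\ge\varepsilon$.

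If $k<\Delta$, no experiment activates a pattern. This proves the last assertion of Theorem 1.

**What must be shown.** For a valid falsifier, the law of the transcript under $M$ and its law under each random alternative are at total variation distance at least $0.99\cdot\frac23-\frac13>0.3$. We will find a scale at which this fails.

We may assume that exactly $T$ samples are taken. We may also assume that only switches are targeted, since no other variable has children. The transcript includes the falsifier's random seed, and $\mathbb P_0$ denotes its law under $M$. Let $N(z)$ be the number of rounds that activate $z$. For a uniform pattern independent of the transcript,

$$\mathbb EN(z)\le T\bar p. \tag{5}$$

### 7.2 Prospective designs

**Lemma 8 (Products of likelihood ratios).** *Let $Z_1,\dots,Z_n\ge0$ be random variables such that the $Z_j-1$ are pairwise orthogonal, and let $\mathcal E=\sum_j\mathbb E(Z_j-1)^2$. Then $\mathbb E(1-\prod_jZ_j)_+\le0.1+800\,\mathcal E$.*

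*Proof.* By Markov's inequality, except with probability $800\,\mathcal E$, both $(\sum_j(Z_j-1))^2$ and $\sum_j(Z_j-1)^2$ are at most $1/400$. On that event, the bound $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives $\prod_jZ_j\ge0.9$. ∎

**Theorem 9 (Prospective lower bound).** $T_{\rm pro}\ge10^{-6}\,m_0J/\bar p\ge c\,\Phi\log(D/k)$.

*Proof.* Put $\beta=10^{-3}$ and suppose that $T\bar p\le\beta^2m_0J$.

*Step 1: a neglected scale.* For $y\ge0$, the sum of $L\min\{1,y/L\}^2$ over powers of two $L\ge1$ is at most $4y$. Apply this with $y=N(z)/(\beta m_0)$ and use (5). For one of the $J$ scales, with $u=\beta Lm_0$,

$$\omega:=L\,\mathbb E_{z}\mathbb E_0\min\{1,N(z)/u\}^2\le4\beta . \tag{6}$$

Fix this scale. Until Step 4, also fix $\mathbf z$.

*Step 2: the likelihood ratio.* For each $l$, list the output vectors from the rounds that activate $z_l$, and extend the list by fresh uniform vectors. Interventions are chosen before their outcomes are seen. So under $\mathbb P_0$ each list is i.i.d. uniform, although different lists may overlap.

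Let $(i_1,e_1),\dots,(i_s,e_s)$ be the first $s$ values of output $j$ in list $l$. Define

$$W_{j,l,s}=\mathbb E_\sigma\prod_{r\le s}(1+\delta\sigma_{i_r}e_r),\qquad H_{j,l,s}=\Big(\sum_{r\le s:\,i_r=i}e_r\Big)_{i\in[K']} .$$

Let $N_l(t)$ count the activations of $z_l$ through round $t$. Averaged over labels and signs, the likelihood ratio through round $t$ is $\prod_jZ_{j,t}$, where

$$Z_{j,t}=\frac1L\sum_lW_{j,l,N_l(t)} .$$

Under $\mathbb P_0$, the $Z_{j,t}$ are martingales whose increments are conditionally independent across $j$.

A new list entry $(i,e)$ changes $W$ by $\delta eW\tanh(H_i\operatorname{artanh}\delta)$. This increment has conditional second moment at most $4\delta^4W^2\|H\|^2/K'$. Put

$$G_{l,s}=\frac1n\sum_jW_{j,l,s}^2\|H_{j,l,s}\|^2 ,$$

and let $a_t$ be the number of indices $l$ for which $z_l$ is active in round $t$.

Let $T'$ be the last $t\le T$ at which all $N_l(t)\le u$. It is a stopping time, because the next intervention is determined by the past. Put $\mathcal E=\sum_j\mathbb E_0(Z_{j,T'}-1)^2$. Summing the conditional variances and applying Cauchy–Schwarz over the active indices gives

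$$\mathcal E\le\frac4{(Lm_0)^2}\,\mathbb E_0\sum_{t\le T'}a_t\sum_{l\text{ active at }t}G_{l,N_l(t-1)} . \tag{7}$$

*Step 3: adaptivity cannot make $G$ large.* Let $s\le u$. Introducing eight independent sign vectors,

$$\mathbb E_0W_{j,l,s}^8=\mathbb E\Big(1+\frac1{K'}\sum_i\zeta_i\Big)^s,\qquad \zeta_i=\frac12\sum_{e=\pm1}\prod_{r=1}^8(1+\delta\sigma^{(r)}_ie)-1 .$$

The $\zeta_i$ are independent and centered, with $|\zeta_i|\le127\delta^2$. By Hoeffding's lemma, the expectation is at most $\exp(127^2s^2/(2nm_0^2))$. By (4), this is at most $2$ for large $d$.

Given the indices $i_r$, each coordinate of $H$ is a sum of independent signs. A sum of $N$ signs has eighth moment at most $105N^4$, so Minkowski's inequality gives $\mathbb E_0\|H\|^8\le105s^4$. Hence $\mathbb E_0W^4\|H\|^4\le16s^2$. Since $G_{l,s}$ averages $n$ independent terms, it has mean at most $4s$ and variance at most $16s^2/n$. Thus

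$$\mathbb E_0(G_{l,s}-4s)_+\le4s/\sqrt n .$$

In (7), bound $G_{l,s}$ by $4s+(G_{l,s}-4s)_+$. Each pair $(l,s)$ occurs at most once, and $s\le u-1$. Write $a_t=1+(a_t-1)$ in the first part, and use $a_t\le L$ in the second. This gives

$$\mathcal E\le\frac{16}{(Lm_0)^2}\,\mathbb E_0\Big[\sum_l\min\{N(z_l),u\}^2+u\sum_{t\le T}a_t(a_t-1)+\frac{L^2u^2}{\sqrt n}\Big].$$

*Step 4: averaging over patterns.* Under $\mathbb P_0$ the transcript is independent of $\mathbf z$, so $\mathbb E\,a_t(a_t-1)\le L^2\bar p^2$. By (4) and (6),

$$\mathbb E_{\mathbf z}\,\mathcal E\le16\big(\beta^2\omega+\beta^3LJ\bar p+\beta^2L^2/\sqrt n\big)\le96\beta^2 .$$

Also $\mathbb E_{\mathbf z}\mathbb P_0(T'<T)\le\omega$. Given $\mathbf z$, the distance between the transcript laws is $\mathbb E_0(1-\prod_jZ_{j,T})_+$. By Lemma 8 and convexity, the distance for the random alternative is at most

$$4\beta+0.1+800\cdot96\beta^2<0.3 .$$

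So the falsifier is not valid. ∎

### 7.3 Fixed designs

A fixed design cannot return to an experiment that looked suspicious. Each scale must then be replicated enough to stand out among many irrelevant experiments.

**Theorem 10 (Fixed-design lower bound).** $T_{\rm fix}\ge m_0J^{3/2}/(600\bar p)\ge c\,\Phi\log^{3/2}(D/k)$.

*Proof.* Put $\alpha=1/600$ and $\beta=1/20$, and suppose that $T\bar p\le\alpha m_0J^{3/2}$. At scale $L$, put $u=\beta Lm_0\sqrt J$ and call $z$ *light* if $N(z)\le u$.

The sum of the powers of two $1\le L<y$ is at most $2y$. By (5), some scale therefore satisfies

$$L\,\mathbb P(z\text{ is not light})\le2\alpha/\beta,$$

where the probability is over both $z$ and the design. Fix this scale.

Let $N(z,z')$ count the rounds that activate both patterns. Call $\mathbf z$ *good* if all its patterns are light and $\sum_{l\ne l'}N(z_l,z_{l'})^2\le u^2$. For light patterns, $N(z_l,z_{l'})^2\le uN(z_l,z_{l'})$. Also $\mathbb EN(z_l,z_{l'})\le T\bar p^2$ for $l\ne l'$. By Markov's inequality and (4),

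$$\mathbb P(\mathbf z\text{ is not good})\le\frac{2\alpha}\beta+\frac{L^2T\bar p^2}{u}\le\frac{3\alpha}\beta=0.1 .$$

Now condition on the design. Let $Z_{\mathbf z}$ be the likelihood ratio given $\mathbf z$, averaged over labels and signs. Consider two likelihood factors $W,W'$ of one output, as in Theorem 9, that share $N\le u$ rounds. Since $u^2\le nm_0^2$,

$$\mathbb E_0WW'=\mathbb E_{\sigma,\sigma'}\Big(1+\frac{\delta^2\langle\sigma,\sigma'\rangle}{K'}\Big)^N\le\exp\frac{N^2}{2nm_0^2}\le1+\frac{N^2}{nm_0^2}.$$

The outputs are independent. So for good $\mathbf z$ and $\mathbf z'$,

$$\mathbb E_0Z_{\mathbf z}Z_{\mathbf z'}\le\exp\sum_{l'}\xi(z'_{l'}),\qquad\text{where }\ \xi(z')=\frac{\sum_lN(z_l,z')^2}{(Lm_0)^2}.$$

Fix a good $\mathbf z$. We bound the mean and the maximum of $\xi$. First, $N(z_l,z')\le u$ and $\mathbb E_{z'}N(z_l,z')\le\bar pu$, so $\mathbb E\xi(z')\le\beta^2LJ\bar p$.

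Second, consider an ordered pair of rounds that both activate $z'$. Let $a$ count the indices $l$ with $z_l$ active in both. Summing $a\le1+a(a-1)$ over these pairs gives

$$\sum_lN(z_l,z')^2\le N(z')^2+\sum_{l\ne l'}N(z_l,z_{l'})^2 .$$

Hence $\xi(z')\le2\beta^2J$ for every light $z'$.

Let $\bar Z=\mathbb E_{\mathbf z}[Z_{\mathbf z}\mathbf 1\{\mathbf z\text{ good}\}]$. Since $\xi\ge0$ and the $z'_{l'}$ are independent,

$$\operatorname{Var}_0\bar Z\le\mathbb E_{\mathbf z}\,\mathbf 1\{\mathbf z\text{ good}\}\Big[\big(\mathbb E_{z'}e^{\xi(z')\mathbf 1\{z'\text{ light}\}}\big)^L-1\Big]\le\exp\big(\beta^2L^2J\bar p\,e^{2\beta^2J}\big)-1 .$$

We have $e^{2\beta^2J}\le2^J=2L_{\max}$. By (4), the variance is at most $e^{2\beta^2}-1\le4\beta^2$.

The full likelihood ratio is at least $\bar Z$, and $\mathbb E_0\bar Z$ is the conditional probability that $\mathbf z$ is good. Given the design, the distance between the transcript laws is therefore at most $1-\mathbb E_0\bar Z+2\beta$. Averaging over the design gives at most $0.2$, so the falsifier is not valid. ∎

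This completes the proof of Theorem 1.

**Remark 11 (The game restricted to $\mathcal Q_k$).** Suppose that $V$ is also defined as a maximum over $\mathcal Q_k$. The upper bounds remain valid. An alternative at scale $L$ is exposed by an intervention on $\Delta L$ variables, so the lower-bound proofs apply if we also require $L_{\max}\le k/\Delta$. They give $c\Phi$ for every $k\ge\Delta$. When $k\ge d^\gamma$ for a fixed $\gamma>0$, they give both rates of Theorem 1, with constants also depending on $\gamma$.

## 8. Uniformly positive mechanisms

The switches of Section 7 never turn on by themselves. When every parent configuration occurs naturally, the penalty for small interventions is capped, but it remains polynomial.

**Theorem 12 (A transition in intervention size).** *Let $K=2$, and restrict all table entries of $M$ and $M_\star$ to $[1/4,3/4]$. Put*

$$\Psi=\varepsilon^{-2}\min\{d,\ \sqrt d\,(d/k)^\Delta\}.$$

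*For $1\le k\le d$, the optimal budgets in this class satisfy $c\Psi/\log d\le T_{\rm pro}\le T_{\rm fix}\le C\Psi\log^2d$.*

*Proof. Upper bound.* By Theorem 7, it suffices to achieve $Cd\log^2d/\varepsilon^2$ with single-variable interventions. Put $e_j=\max_{x,y}|f_j(y\mid x)-f_j^\star(y\mid x)|$. Then $h_{jy}\le e_j^2$, so $V\ge\varepsilon$ implies $\sum_je_j^2\ge\varepsilon^2/18$.

For $F=A_j\cup B_j\cup\{j\}$, summing the factorization over the variables outside $F$ gives

$$P_M(x_F)=f_j(x_j\mid x)\,P_M^{\mathrm{do}(X_j=x_j)}(x_F),$$

and likewise for $M_\star$. The last factor is at least $4^{-2\Delta}$. Consider three experiments: no intervention, and the two interventions on $X_j$. Under one of them, some assignment to at most $2\Delta+1$ variables has probabilities in the two models that differ by at least $4^{-2\Delta}e_j/2$.

Compare the empirical frequencies of all such assignments with the generator's probabilities. By Hoeffding's inequality and a union bound, $C\log d/\Lambda$ samples give a test with false-alarm probability at most $d^{-2}$ and power at least $1/2$ when $e_j^2\ge\Lambda$.

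Apply Lemma 6 with $j$ uniform, $p=1/d$, and weights $s(j)\le e_j^2$ summing to $\Lambda_0=\varepsilon^2/18$. The total false-alarm probability is at most $12/d$, and the cost is as claimed.

*Lower bound.* Use the blocks, outputs and $\delta$ of Section 7.1, but let all variables be independent uniform signs under $M$. In the alternative, each output $j$ independently draws a uniform sign $\sigma_j$ and a set $B_j$ of one uniform switch per block. Its conditional mean is $\delta\sigma_j\chi_{B_j}(X)$, where $\chi_B(x)=\prod_{i\in B}x_i$. Setting all switches to $1$ shows that $V\ge\varepsilon$, as before.

Let $X^t$ be the sample in round $t$. The likelihood ratio is $\prod_jZ_{j,t}$, where

$$Z_{j,t}=\mathbb E_{B,\sigma}\prod_{s\le t}\big(1+\delta\sigma X_j^s\chi_B(X^s)\big).$$

Put $w_{j,t}(B)=\mathbb E_\sigma\big[\sigma\prod_{s\le t}(1+\delta\sigma X^s_j\chi_B(X^s))\big]$. Under $M$, the $Z_{j,t}-1$ are orthogonal martingales with increments $\delta X_j^t\,\mathbb E_B[\chi_B(X^t)w_{j,t-1}(B)]$.

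Given the past, $\chi_B(X^t)\chi_{B'}(X^t)$ has mean zero unless every variable of $B\triangle B'$ is targeted. For independent $B,B'$, this has probability at most $\varrho=(1/b+k^2/b^2)^\Delta$. Take $r=\lceil\log d\rceil$, so that $\varrho^{-1/r}\le e^\Delta$. By Hölder's inequality, the increment has conditional second moment at most

$$\delta^2e^\Delta\varrho\,\big(\mathbb E_B|w_{j,t-1}(B)|^r\big)^{2/r}.$$

For fixed $B$, the signs $X_j^s\chi_B(X^s)$ are i.i.d. uniform under $M$. As a polynomial in them, $w_{j,t}(B)$ has coefficient $\delta^{|E|}$ on each odd set $E\subseteq[t]$ and zero on even sets. The inequality of Bonami (1970) states that $\|w\|_r^2\le\sum_E(r-1)^{|E|}\hat w(E)^2$ for $r\ge2$. It gives $\|w_{j,t}(B)\|_r^2\le\sinh(r\delta^2t)$. By Jensen's inequality,

$$\sum_j\mathbb E_0(Z_{j,T}-1)^2\le nT\delta^2e^\Delta\varrho\,\sinh(r\delta^2T).$$

We have $\varrho\le Cd/(\varepsilon^4\Psi^2)$. If $T\le c\Psi/\log d$ with $c$ small, then $r\delta^2T\le1$ and the right side is at most $Cc^2$. Lemma 8 then bounds the distance between the transcript laws by less than $0.3$. ∎

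## 9. Failure modes and scope

**Worst-case nature.** The rates are minimax over generators and alternatives. For a particular generator or a short list of candidates, adaptive selection may save more. Our constants grow at least exponentially in $\Delta$.

**Model assumptions.** The upper bounds use causal sufficiency, hard interventions, and exact knowledge of the generator. We count only samples from the real system.

**Logarithmic elimination.** The elimination theorem of Eslami (2026) concerns a different quantity, the number of rounds needed to identify one model from a finite list. We do not use it, and as stated it needs a further hypothesis, because the intervention with the largest disagreement need not give a balanced split.

For example, take models $M_0,\dots,M_N$ on $X\to Y$, with truth $M_0$ and the total variation critic. Under $\mathrm{do}(X=i)$ for $1\le i\le N$, model $M_l$ outputs $\mathbf 1\{l=i\}$. Under $\mathrm{do}(X=0)$, it outputs $0$ or $l+1$ with equal probability. The latter intervention separates every pair by $1/2$, so balanced separation holds with $\rho=1/3$ and $\gamma=1/2$. But $\mathrm{do}(X=i)$ has disagreement $1$ while $M_i$ survives. The rule therefore removes one model per round and takes $N$ rounds.

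## 10. Conclusion

For sparse causal systems, the cost of falsification has three factors. Detecting a diffuse error costs $\sqrt D/\varepsilon^2$. Reaching the responsible parent configurations with $k$ targets costs $(D/k)^\Delta$. Not knowing how the error is spread over interventions costs $\log(D/k)$. No acquisition rule or critic removes any of them in the worst case. A random design fixed in advance pays a further factor $\sqrt{\log(D/k)}$, and every fixed design must pay it.

## References

- Acharya, J., Bhattacharyya, A., Daskalakis, C., and Kandasamy, S. (2018). Learning and testing causal models with interventions. *NeurIPS*. arXiv:1805.09697.
- Akutsu, T., Kuhara, S., Maruyama, O., and Miyano, S. (2003). Identification of genetic networks by strategic gene disruptions and gene overexpressions under a Boolean model. *Theoretical Computer Science* 298.
- Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20.
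- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334.
- Canonne, C., Chen, X., Kamath, G., Levi, A., and Waingarten, E. (2021). Random restrictions of high-dimensional distributions and uniformity testing with subcube conditioning. *SODA*. arXiv:1911.07357.
- Canonne, C., Diakonikolas, I., Kane, D., and Stewart, A. (2017). Testing Bayesian networks. *COLT*. arXiv:1612.03156.
- Chandrasekaran, K., and Karp, R. (2014). Finding a most biased coin with fewest flips. *COLT*.
- Choo, D., and Shiragur, K. (2023). Adaptivity complexity for causal graph discovery. arXiv:2306.05781.
- Daskalakis, C., and Pan, Q. (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*.
- Eslami, M. (2026). Adversarial causal intervention falsification. arXiv:2608.06427.
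- Goldreich, O. (2014). On multiple input problems in property testing. *RANDOM*.
- Ingster, Y., and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Khanzadeh, S., Platnick, D., Alirezaie, M., and Rahnama, H. (2026). Certifying interventional agreement among observationally equivalent causal models. arXiv:2609.32247.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54.
- Shanmugam, K., Kocaoglu, M., Dimakis, A., and Vishwanath, S. (2015). Learning causal graphs with small interventions. *NeurIPS*. arXiv:1511.00041.
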